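\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\J}{\mathcal J}
\newcommand{\T}{\mathcal T}
\newcommand{\U}{\mathcal U}
\newcommand{\W}{\mathcal W}
\newcommand{\C}{\mathcal C}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ep}{\varepsilon}
\newcommand{\bb}{\mathsf b}
\newcommand{\bB}{\mathbf B}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bR}{\mathbf R}
\newcommand{\bu}{\mathbf u}
\newcommand{\be}{\mathbf e}
\newcommand{\ul}{\underline}

\title{Finite populations and mean-field control driven by fractional Brownian motion: a threshold for the decision frequency}
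\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ agents driven by independent fractional Brownian motions with Hurst parameter $H\in(1/2,1)$. Their common volatility depends on the empirical law of states and controls, and a central planner resets the controls at the multiples of a time step $h$. The data are Lipschitz, the volatility is bounded and the control set is compact. As $N\to\infty$ and $h\to0$, we prove that the optimal cost converges to the mean-field value if $Nh^{2-2H}\to\infty$. If $Nh^{2-2H}$ has a finite positive limit, the optimal cost converges to the value of an explicit new problem, in which oscillations of the volatility give each agent its own additional drift. Under non-degeneracy conditions on the volatility and the terminal cost, the mean-field value is the limit only if $Nh^{2-2H}\to\infty$. When the volatility depends on the states alone, no relation between $N$ and $h$ is needed.
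\end{abstract}

\section{Introduction}
Let $B$ be a fractional Brownian motion with Hurst parameter $H\in(1/2,1)$. Our starting point is the mean-field control problem with dynamics
\begin{equation}\label{mf}
X_t=x+\int_0^t\sigma(\PP_{(X_r,u_r)})\dd B_r+\int_0^tb(\PP_{(X_r,u_r)},X_r,u_r)\dd r
\end{equation}
and value
\begin{equation}\label{V}
V=\inf_u\E\Big[\int_0^Tf(\PP_{(X_t,u_t)},X_t,u_t)\dd t+g(X_T,\PP_{X_T})\Big].
\end{equation}
Here $x\in\R$, and $u$ is progressively measurable with values in a nonempty compact set $U\subset\R^d$. Buckdahn and Jing \cite{BJ} solved state equations of this form, and they derived a maximum principle when $\sigma$ depends only on the law of the state. We ask whether $V$ is really the least cost that the planner of a large finite population can achieve.

To pose the question, take independent copies $B^1,\dots,B^N$ of $B$ and a step $h\in(0,1]$, and write $\ul t=h\lfloor t/h\rfloor$. The planner observes all the noises. At each time $kh$ the planner chooses the controls $u^1,\dots,u^N\in U$ for the cell $[kh,(k+1)h)$, and the volatility is reset:
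\begin{equation}\label{N}
X^i_t=x+\int_0^t\sigma(\mu_{\ul r})\dd B^i_r+\int_0^tb(\mu_r,X^i_r,u^i_r)\dd r,\qquad \mu_r=\frac1N\sum_{j=1}^N\delta_{(X^j_r,u^j_r)}.
\end{equation}
The stochastic integral in \eqref{N} is a finite sum of ordinary products, and the one in \eqref{mf} is a Wiener integral. With $\U^{N,h}$ denoting this class of controls, the planner's value is
\begin{equation}\label{VN}
V^{N,h}=\inf_{\U^{N,h}}\frac1N\sum_{i=1}^N\E\Big[\int_0^Tf(\mu_t,X^i_t,u^i_t)\dd t+g\Big(X^i_T,\frac1N\sum_{j=1}^N\delta_{X^j_T}\Big)\Big].
\end{equation}

For Brownian noise, the convergence of $N$-agent values to the mean-field value was proved by Lacker \cite{La} and Djete et al.\ \cite{DPT}. Djete \cite{Dj} allowed a non-degenerate volatility which depends on the law of the controls. Rates are studied in \cite{CDJS,CDJM,Mu}, among others. In these results the planner may act continuously in time. For fractional noise, Fan et al.\ \cite{FHSY} studied distribution dependent equations, and He et al.\ \cite{HGZG} and Galeati et al.\ \cite{GLM} studied uncontrolled particle approximations. We know of no limit theorem for the value \eqref{VN}.

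Two other lines of work are closer to the phenomenon found here. First, the increments of $B$ are partly predictable \cite{GN}, and a fast trader can exploit this; see Rogers \cite{Ro}, Cheridito \cite{Ch} and Guasoni et al.\ \cite{GMR}. Second, in online vector balancing one sign per step controls many coordinates at once \cite{BS}. Fiedler et al.\ \cite{FJLN} proved that, for independent Gaussian vectors, the optimal $\ell^\infty$ discrepancy converges to the value of a Brownian control problem with the drift constraint $\|a_t\|_{L^2}\le\sqrt{2/\pi}$. Jo and Lee \cite{JL} address other distributions. The theorem of \cite{FJLN} is the closest earlier result, and we share with it the idea of acting on the projection of the noise onto the desired drift. In our problem the increments have long memory and are not seen in advance, the agents interact, and the drift constraint depends on the control. Our costs are Lipschitz, so the $\ell^\infty$ cost of \cite{FJLN} is not covered.

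We assume Lipschitz data and a bounded $\sigma$, and we let $N\to\infty$ and $h\to0$. The answer to our question depends on the number
\begin{equation}\label{lambda}
\lambda_{N,h}=\frac{\rho\,h^{H-1}}{\sqrt N},\qquad \rho=\Big(1-\frac{\Gamma(3/2-H)}{\Gamma(2-2H)\Gamma(H+1/2)}\Big)^{1/2}>0 .
\end{equation}
If $\lambda_{N,h}\to\lambda<\infty$, then $V^{N,h}$ converges to the value $V_\lambda$ of a new mean-field problem, and $V_0=V$ (Theorem \ref{main}). In this problem the control $u_t(z)$ also depends on a signal $z$ with the standard Gaussian law $\gamma$. The coefficients are averaged over $z$, and the state receives the additional drift
\[
\lambda\,e_t\int_\R z\,\sigma(\PP_{(X_t,u_t(z))})\,\gamma(\mathrm dz),
\]
where the adapted process $e$ is chosen freely subject to $\E[e_t^2]\le1$. Thus one volatility, shared by the whole population, can steer every agent separately.

Theorem \ref{main2} completes the picture. Suppose that the control moves $\sigma$ by a fixed amount, uniformly in the law of the state. If $\lambda_{N,h}\to\infty$, the dynamics then disappear from the limit, which is the sum of the unconstrained infima of the two costs. If also the terminal cost has a Lipschitz gradient which stays away from zero along a minimising sequence, then $V^{N,h}\to V$ if and only if $Nh^{2-2H}\to\infty$. On the other hand, if $\sigma$ depends only on the law of the state, as in the control problem of \cite{BJ}, then $V^{N,h}\to V$ in every regime. We use no convexity and no ellipticity.

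Section 2 collects the Gaussian estimates. Section 3 introduces the limit problem and compares $V_\lambda$ with $V$. The limit theorems are proved in Section 4.

\section{Preliminaries}
Limits in $N$ and $h$ are taken along an arbitrary sequence with $N\to\infty$ and $h\to0$. We write $\|\cdot\|$ for the $L^2$ norm of a random variable, $\W_p$ for the Wasserstein distances and $\Phi$ for the distribution function of $\gamma$. Bold letters are vectors indexed by $[N]=\{1,\dots,N\}$, and $|\mathbf y|_N^2=N^{-1}\sum_i|y^i|^2$. A \emph{step function} is a function which is constant on each cell $[kh,(k+1)h)$. Constants $C$ depend only on the data and on an upper bound for the values of $\lambda$ or $\lambda_{N,h}$ under consideration.

\subsection{Fractional Brownian Motion}
Let $(\Omega,\F,(\F_t),\PP)$ carry a Brownian motion $W$ and its filtration. We take $B_t=\int_0^tK(t,r)\dd W_r$, where
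\[
K(t,r)=c_H\int_r^t(v/r)^{H-1/2}(v-r)^{H-3/2}\dd v,\qquad c_H^2=\frac{H(2H-1)}{\mathrm B(2-2H,H-1/2)},
\]
$\mathrm B$ is the Beta function, and $K(t,r)=0$ for $r\ge t$. The processes $B$ and $W$ generate the same filtration \cite[Chapter 5]{Nu}. The copies $(W^i,B^i)$ live on a separate space $\Omega^N$, with joint filtration $(\F^N_t)$.

For $\phi\in L^2[0,T]$, the Wiener integral $\J\phi=\int_0^T\phi\dd B$ satisfies
\begin{equation}\label{iso}
\|\J\phi\|^2=H(2H-1)\int_0^T\!\!\int_0^T\phi(t)\phi(r)|t-r|^{2H-2}\dd t\dd r .
\end{equation}
Convolution with an integrable kernel is compact on $L^2[0,T]$. Hence $\J:L^2[0,T]\to L^2(\Omega)$ is compact.

For $\delta=T/m$ we put $\tau_j=j\delta$ and $I_j=[\tau_{j-1},\tau_j)$. Let $\Pi_\delta\phi$ be equal, on $I_j$, to the mean of $\phi$ over $I_j$. Let $\Pi^-_\delta\phi$ be equal to that mean on $I_{j+1}$, and to $0$ on $I_1$. The adjoints of both operators converge strongly to the identity. Since $\J^*$ is compact,
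\begin{equation}\label{kappa}
\kappa(\delta):=\|\J-\J\Pi_\delta\|_{\rm op}+\|\J-\J\Pi_\delta^-\|_{\rm op}\to0\qquad\text{as }\delta\to0 .
\end{equation}

\subsection{Prediction of the Next Increment}
Fix $\tau\in[0,T)$ and a Brownian motion $(w_t)_{t\ge\tau}$. With the convention $0/0=0$, put
\begin{equation}\label{pred}
\begin{gathered}
\beta_t=\int_\tau^{t\vee\tau}K(t,r)\dd w_r,\\
\zeta(t)=\frac1h\int_\tau^{\ul t\vee\tau}\big(K(\ul t+h,r)-K(\ul t,r)\big)\dd w_r,\qquad Z(t)=\frac{\zeta(t)}{\|\zeta(t)\|}.
\end{gathered}
\end{equation}
So $h\zeta(t)$ is the forecast, made at time $\ul t$, of the next increment of $\beta$. For a function $\phi$ and an interval $I$, let $\nu_I(\phi)$ be the law of $\phi$ under the uniform probability on $I$. The constant in part (i) below is the classical prediction constant of \cite{GN}.

\begin{lemma}\label{lem-pred}
Let $I\subset[\tau,T]$ be an interval of positive length.
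\begin{itemize}
\item[(i)] If $\lambda_{N,h}\to\lambda<\infty$, then $\int_I\|N^{-1/2}\zeta(t)-\lambda Z(t)\|\dd t\to0$.
\item[(ii)] Let $\psi$ be a Borel function of at most linear growth. Then $\int_I\psi(Z(t))\dd t\to|I|\int\psi\dd\gamma$ in $L^2$, and ${\rm Cov}(\psi(Z(t)),\psi(Z(r)))\to0$ for distinct $t,r>\tau$. Moreover, $\E\W_1(\nu_I(Z),\gamma)\to0$.
\item[(iii)] Let $s$ be a step process with $|s|\le1$, adapted to a filtration for which $w$ is a Brownian motion. Then $\|\int_Is\dd\beta-\int_Is\zeta\dd t\|\le Ch^{H-1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i) and (ii) we may take $w=W-W_\tau$. Fix $t>\tau$. The increment $B_{\ul t+h}-B_{\ul t}$ has variance $h^{2H}$, so $\|\zeta(t)\|\le h^{H-1}$. For small $h$, this increment is the sum of three independent integrals, over $[0,\tau]$, $[\tau,\ul t]$ and $[\ul t,\ul t+h]$. The first has variance $O(h^2)$, because $\partial_tK(t,r)=c_H(t/r)^{H-1/2}(t-r)^{H-3/2}$. The second is $h\zeta(t)$. In the third, the ratio $v/r$ in the kernel tends to $1$ uniformly, so the variance is asymptotic to
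\[
\frac{c_H^2h^{2H}}{2H(H-1/2)^2}=\frac{h^{2H}}{(H-1/2)\mathrm B(2-2H,H-1/2)}=(1-\rho^2)h^{2H}.
\]
The denominator in the middle exceeds $(H-1/2)\int_0^1y^{H-3/2}\dd y=1$, so that $\rho>0$. Thus $h^{1-H}\|\zeta(t)\|\to\rho$ boundedly, which gives (i).

The kernel $K$ is nondecreasing in its first argument. Hence, for distinct $t,r>\tau$,
\[
0\le h^2\,\E[\zeta(t)\zeta(r)]\le\E[(B_{\ul t+h}-B_{\ul t})(B_{\ul r+h}-B_{\ul r})]=O(h^2),
\]
and so $\E[Z(t)Z(r)]\to0$. By the Hermite expansion of $\psi$, the covariance in (ii) is bounded in absolute value by $\E[Z(t)Z(r)]\int\psi^2\dd\gamma$. Dominated convergence then gives the $L^2$ limit. Also,
\[
\E\W_1(\nu_I(Z),\gamma)=\int_\R\E\big|\nu_I(Z)((-\infty,y])-\Phi(y)\big|\dd y .
\]
The integrand tends to $0$ and is at most $2\Phi(-|y|)$. This proves (ii).

Finally, the variables $\beta_{(k+1)h}-\beta_{kh}-h\zeta(kh)$ are martingale differences with variance at most $h^{2H}$. The cells contained in $I$ therefore contribute at most $(Th^{2H-1})^{1/2}$ to the norm in (iii). There are at most two incomplete cells, and each contributes $O(h^H)$.
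\end{proof}

\subsection{A Gaussian Comparison}
We use the Sudakov--Fernique inequality in the following form \cite[Section 2.2]{AT}. If two bounded separable Gaussian processes have the same mean function, and the increments of the first have smaller variances, then the first has the smaller expected supremum. The next lemma is the inequality of Chevet and Gordon \cite{Go}, with a penalty added.

\begin{lemma}\label{lem-chevet}
Let $Y_v$ be a centred Gaussian process which is linear in $v$, where $v$ ranges over a compact subset of a Euclidean space. Let $p$ be a continuous function on this set, and let $\bY_v$ consist of $N$ independent copies of the process. Then
\[
\E\sup_v\big(|\bY_v|_N-p(v)\big)\le\sup_v\|Y_v\|+\E\sup_v\big(N^{-1/2}Y_v-p(v)\big).
\]
\end{lemma}

\begin{proof}
Put $a=\sup_v\|Y_v\|$, and let $\xi$ be an independent standard Gaussian vector in $\R^N$. For Euclidean unit vectors $y,y'$ we have
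\[
\|y\cdot\bY_v-y'\cdot\bY_{v'}\|^2=\|Y_v-Y_{v'}\|^2+\E[Y_vY_{v'}]\,|y-y'|^2\le\|Y_v-Y_{v'}\|^2+a^2|y-y'|^2 .
\]
Now compare $N^{-1/2}y\cdot\bY_v-p(v)$ with $N^{-1/2}(Y_v+a\,y\cdot\xi)-p(v)$, and use $\E|\xi|\le\sqrt N$.
\end{proof}

Fix $\alpha\in(1/2,H)$. Let $[\bB]$ be the $\alpha$-H\"older seminorm of $\bB$ on $[0,T]$ for the norm $|\cdot|_N$, and put
\[
\Lambda_h=\sup\Big\{\Big|\sum_{k<\lfloor T/h\rfloor}\phi_k(\bB_{(k+1)h}-\bB_{kh})\Big|_N:\ h\sum_k\phi_k^2\le1\Big\},\qquad \Xi=\Xi_h=1+\Lambda_h+[\bB].
\]
Lemma \ref{lem-chevet} gives $\E\Lambda_h\le\|\J\|_{\rm op}+\sqrt{T/N}\,h^{H-1}$. All moments of a seminorm of a centred Gaussian vector are comparable, and $[\bB]^2\le N^{-1}\sum_i[B^i]^2$. Therefore
\begin{equation}\label{Xi}
\E[\Xi_h^p]\le C_p(1+\lambda_{N,h})^p,\qquad p\ge1 .
\end{equation}
Separating the complete cells from the others, we obtain the pathwise bound
\begin{equation}\label{path}
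\Big|\int_I\phi\dd\bB\Big|_N\le\Xi\,\Big(\|\phi\|_{L^2(I)}+2(h\wedge|I|)^\alpha\sup|\phi|\Big)
\end{equation}
for all step functions $\phi$ and all intervals $I\subset[0,T]$.

\section{The limit mean-field control problem}
The following assumption is in force from now on.

\medskip
\textbf{(H1)} The functions $\sigma:\mathcal P_2(\R\times U)\to\R$, $b,f:\mathcal P_2(\R\times U)\times\R\times U\to\R$ and $g:\R\times\mathcal P_2(\R)\to\R$ are Lipschitz, with the distance $\W_2$ on measures. Moreover, $|\sigma|\le S$ for some constant $S$.
\medskip

For a square integrable pair $(Y,v)$ with values in $\R\times U$ and law $\mu$, on any probability space, we write
\[
\Sigma(Y,v)=\sigma(\mu),\quad \bb(Y,v)=b(\mu,Y,v),\quad F(Y,v)=\E f(\mu,Y,v),\quad G(Y)=\E g(Y,\PP_Y).
\]
These maps are Lipschitz for the $L^2$ norm, with a constant that does not depend on the space. We use them on $\Omega$, and also on $[N]$ with the uniform probability, where the $L^2$ norm is $|\cdot|_N$.

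An \emph{extended control} is a pair $(u,e)$ on $\Omega$. Here $u_t(z)\in U$ is measurable for the product of the progressive $\sigma$-field and the Borel $\sigma$-field in $z\in\R$, and $e$ is a real progressively measurable process with $\|e_t\|\le1$. Given $\lambda\ge0$ and a bounded measurable path $Y:[0,T]\to L^2(\Omega)$, we set
\begin{equation}\label{T}
\begin{aligned}
\T_t(Y)=x&+\int_0^t\!\!\int_\R\bb(Y_r,u_r(z))\gamma(\mathrm dz)\dd r+\int_0^t\!\!\int_\R\Sigma(Y_r,u_r(z))\gamma(\mathrm dz)\dd B_r\\
&+\lambda\int_0^te_r\int_\R z\,\Sigma(Y_r,u_r(z))\gamma(\mathrm dz)\dd r .
\end{aligned}
\end{equation}
The path $Y$ need not be adapted, since the integrand of $\mathrm dB$ is deterministic. The state equation is $X=\T(X)$, and the cost and the value are
\[
J_\lambda(u,e)=\int_0^T\!\!\int_\R F(X_t,u_t(z))\gamma(\mathrm dz)\dd t+G(X_T),\qquad V_\lambda=\inf_{(u,e)}J_\lambda(u,e).
\]
Clearly $V_\lambda$ is nonincreasing in $\lambda$. The \emph{defect} of a path in an integral equation is the difference of the two sides. Here it is $Y-\T(Y)$.

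\begin{lemma}\label{lem-stab}
The equation $X=\T(X)$ has a unique solution. It is adapted, and $\|X_t-X_r\|\le C|t-r|^{1/2}$. For every path $Y$ as above,
\begin{equation}\label{stab}
\sup_t\|X_t-Y_t\|\le C\sup_t\|Y_t-\T_t(Y)\| .
\end{equation}
Existence, uniqueness and \eqref{stab}, with the same $C$, remain true if $\int_0^ta_r\dd r$ is added to $\T_t$, where $a$ is progressively measurable and $\sup_t\|a_t\|<\infty$.
\end{lemma}

\begin{proof}
Since $\J$ is bounded, (H1) gives
\[
\|\T_t(Y)-\T_t(Y')\|^2\le C\int_0^t\|Y_r-Y_r'\|^2\dd r,\qquad \|\T_t(Y)-\T_r(Y)\|\le C\big(1+\sup_v\|Y_v\|\big)|t-r|^{1/2}.
\]
The first inequality is not affected by $a$. The claims follow by Picard iteration and Gronwall's inequality.
\end{proof}

For $M\ge1$, let $Q_1<\dots<Q_M$ be the partition of $\R$ into intervals of $\gamma$-measure $1/M$, and put $z_l=\int_{Q_l}z\,\gamma(\mathrm dz)$. We call an extended control \emph{simple} if, for some $m$ and $M$,
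\[
u_t(z)=v_{j,l},\qquad e_t=e_j\qquad\text{for }t\in I_j,\ z\in Q_l,
\]
where $v_{j,l}$ and $e_j$ are $\F_{\tau_{j-1}}$-measurable and $\|e_j\|=1$.

\begin{lemma}\label{lem-simple}
$V_\lambda$ is the infimum of $J_\lambda$ over the simple controls, and $V_0=V$.
\end{lemma}

\begin{proof}
By \eqref{stab}, $J_\lambda$ is Lipschitz in $(u,e)\in L^2(\mathrm dt\otimes\PP\otimes\gamma)\times L^2(\mathrm dt\otimes\PP)$. On $I_j\times Q_l$, replace $u$ by its mean over $I_{j-1}\times Q_l$, and then by a measurably selected nearest point of $U$. On $I_j$, replace $e$ by its mean over $I_{j-1}$. On $I_1$ use constants. These controls converge to $(u,e)$ as $m,M\to\infty$. They are simple, except that we only have $\|e_j\|\le1$.

We shall use the following fact twice. Let $\theta^n$ be uniformly bounded deterministic functions which converge weakly to $0$. Let $\Psi:[0,T]\to L^2(\Omega)$ and $\phi:[0,T]\to\R$ be bounded and measurable. Then
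\begin{equation}\label{weak}
\sup_t\Big\|\int_0^t\theta^n_r\Psi_r\dd r\Big\|+\sup_t\|\J(\theta^n\phi1_{[0,t]})\|\to0 .
\end{equation}
For fixed $t$, this follows from a piecewise constant approximation of $\Psi$ and from the compactness of $\J$. Equicontinuity in $t$ makes the convergence uniform.

Write the piecewise constant process as $e_t=\theta_t\hat e_t$, with $\theta_t\in[0,1]$ deterministic and $\|\hat e_t\|=1$. Replace $\theta$ by $\{-1,1\}$-valued functions on finer uniform grids which converge weakly to $\theta$. The new controls are simple. By \eqref{weak}, the defect of the old state in the new equations tends to $0$. So the costs converge, by \eqref{stab}.

Clearly $V_0\le V$. Conversely, given a simple control, define an ordinary control by $u^n_t=v_{j,l}$ when $t\in I_j$ and $\lfloor nt\rfloor\equiv l\pmod M$. The indicator of the latter condition converges weakly to $1/M$. By \eqref{weak} and \eqref{stab}, the cost of $u^n$ converges to $J_0(u,e)$.
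\end{proof}

To compare $V_\lambda$ with $V$ we introduce two non-degeneracy conditions.

\medskip
\textbf{(H2)} There are $u_+,u_-\in U$ and $c_0>0$ such that $\sigma(\mu\otimes\delta_{u_+})-\sigma(\mu\otimes\delta_{u_-})\ge c_0$ for all $\mu\in\mathcal P_2(\R)$.

\medskip
\textbf{(H3)} The function $G$ has a Lipschitz Fr\'echet gradient on $L^2(\Omega)$. The states $X^n$ of some minimising sequence for \eqref{V} satisfy $\inf_n\|\nabla G(X^n_T)\|>0$.

\begin{remark}
For an optimal state $X^*$, the variable $\nabla G(X^*_T)$ is the terminal value $P_T$ of the adjoint process of \cite{BJ}. So the second part of (H3) holds whenever there is an optimal control for which $P_T$ is not almost surely zero.
\end{remark}

We also define the static value
\[
V_\infty=T\inf_{\mu\in\mathcal P_2(\R\times U)}\int f(\mu,y,v)\mu(\mathrm dy,\mathrm dv)+\inf_{\mu\in\mathcal P_2(\R)}\int g(y,\mu)\mu(\mathrm dy)\in[-\infty,\infty).
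\]
It is a lower bound for every $V_\lambda$ and every $V^{N,h}$.

\begin{proposition}\label{prop-gap}
Under (H1) and (H2), $V_\lambda\to V_\infty$ as $\lambda\to\infty$. If (H3) also holds, then $V_\lambda<V$ for every $\lambda>0$.
\end{proposition}

\begin{proof}
Let $\mathcal V(\ell)$ be the value of \eqref{mf}--\eqref{V} when any progressively measurable drift $a$ with $\sup_t\|a_t\|\le\ell$ may be added to \eqref{mf} at no cost.

\textbf{Step 1. The price of a free drift.} We claim that for all $\lambda,q>0$,
\begin{equation}\label{price}
V_\lambda\le\mathcal V\big(\lambda c_0\Phi'(q)\big)+C\Phi(-q),
\end{equation}
with $C$ independent of $\lambda$ and $q$. Let $(u,a)$ be admissible for the value on the right, with state $X$. Put $u'_t(z)=u_+$ for $z>q$, $u'_t(z)=u_-$ for $z<-q$, and $u'_t(z)=u_t$ otherwise. Let $X'$ solve the state equation with parameter $0$, control $u'$ and additional drift $a$. Since $U$ is bounded, the defect of $X$ in this equation is at most $C\Phi(-q)$. Hence the two costs differ by at most $C\Phi(-q)$. By (H2),
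\[
k_t:=\int z\,\Sigma(X'_t,u'_t(z))\gamma(\mathrm dz)=\Phi'(q)\big(\Sigma(X'_t,u_+)-\Sigma(X'_t,u_-)\big)\ge c_0\Phi'(q).
\]
So $X'$ is also the state, with parameter $\lambda$, of the extended control $(u',a/(\lambda k))$. This proves \eqref{price}.

\textbf{Step 2. Large drifts.} By \eqref{price}, the first assertion follows once we show that $\inf_\ell\mathcal V(\ell)\le V_\infty$. Fix $\ep<T/3$, and choose $\F_\ep$-measurable variables $(\xi,v)$ and $\xi'$ with arbitrary prescribed laws in $\mathcal P_2(\R\times U)$ and $\mathcal P_2(\R)$. Let $Y$ be the piecewise affine path with values $x,x,\xi,\xi,\xi'$ at the times $0,\ep,2\ep,T-\ep,T$. Let $u$ be constant before time $\ep$ and equal to $v$ afterwards.

The defect $R$ of $Y$ in \eqref{mf} is adapted and continuous in $L^2$, and $R_0=0$. For $a_t=(R_t-R_{(t-\eta)^+})/\eta$, we therefore have $\sup_t\|R_t-\int_0^ta_r\dd r\|\to0$ as $\eta\to0$. By \eqref{stab},
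\[
\inf_\ell\mathcal V(\ell)\le\int_0^TF(Y_t,u_t)\dd t+G(\xi')=TF(\xi,v)+G(\xi')+O(\ep).
\]
Let $\ep\to0$, and then optimise over the two laws.

\textbf{Step 3. Small drifts.} Let $c_1>0$ be the infimum in (H3). By Lions' theorem \cite{Ca}, the gradient $p^n=\nabla G(X^n_{T-\ep})$ is a Borel function of $X^n_{T-\ep}$. It is within $C\ep^{1/2}$ of $\nabla G(X^n_T)$. For small $\ep$, the variable $\hat e^n=-p^n/\|p^n\|$ thus satisfies $\E[\hat e^n\nabla G(X^n_T)]\le-c_1/2$.

Add the drift $\ell\hat e^n1_{[T-\ep,T]}$, with $\ell\le1$. The state does not change before $T-\ep$, and it changes by at most $C\ell\ep$ afterwards. Inserting this in the equation, we see that the terminal state changes by $\ell\ep\hat e^n+O(\ell\ep^{3/2})$ in $L^2$. So the change in the cost is at most $-c_1\ell\ep/2+C\ell\ep^{3/2}$. Fix a small $\ep$ and let $n\to\infty$. We obtain $c_2>0$ such that $\mathcal V(\ell)\le V-c_2\ell$ for $\ell\le1$. Since $\Phi(-q)\le\Phi'(q)/q$, inequality \eqref{price} gives, for large $q$,
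\[
V_\lambda\le V-\Phi'(q)\big(c_2c_0\lambda-C/q\big)<V .\qedhere
\]
\end{proof}

\section{The $N$-agent control problem and its limits}
It is convenient to enlarge the class $\U^{N,h}$. Let $\overline\U^{N,h}$ consist of the adapted, right-continuous, piecewise constant $U^N$-valued processes $\bu$ for which $\Sigma(\cdot,\bu_t)=\Sigma(\cdot,\bu_{\ul t})$ for all $t$. For such a control, equation \eqref{N} and the realised cost read
\begin{equation}\label{Nvec}
\begin{aligned}
\bX_t&=x+\int_0^t\bb(\bX_r,\bu_r)\dd r+\int_0^t\Sigma(\bX_{\ul r},\bu_r)\dd\bB_r,\\
\C^h(\bu)&=\int_0^TF(\bX_t,\bu_t)\dd t+G(\bX_T).
\end{aligned}
\end{equation}
The equation has a unique pathwise solution, which is constructed cell by cell.

\begin{lemma}\label{lem-N}
For $\bu\in\overline\U^{N,h}$ we have $|\bX_t-\bX_r|_N\le C\Xi|t-r|^{1/2}$ and $|\C^h(\bu)|\le C\Xi$. If a bounded measurable path $\bY$ has defect $\bR$ in the state equation \eqref{Nvec}, then
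\[
\sup_t|\bX_t-\bY_t|_N\le Ce^{C\Xi^2}\big(\sup_t|\bR_t|_N+h^\alpha\big).
\]
\end{lemma}

\begin{proof}
The first two bounds follow from \eqref{path}, the bound $|\Sigma|\le S$ and Gronwall's inequality. By \eqref{path} again, the function $D(t)=\sup_{r\le t}|\bX_r-\bY_r|_N$ satisfies
\[
D(t)\le\sup_r|\bR_r|_N+4S\Xi h^\alpha+C\Xi\Big(\int_0^tD(r)^2\dd r\Big)^{1/2}.
\]
We square this and apply Gronwall's inequality.
\end{proof}

We first show how the planner produces individual drifts. Let $\be\in\R^N$ be $\F^N_\tau$-measurable with $|\be|_N=1$. Then
\[
w_t=N^{-1/2}\sum_ie^i(W^i_t-W^i_\tau),\qquad t\ge\tau,
\]
is a Brownian motion. We call the process $Z$ built from $w$ in \eqref{pred} the \emph{signal} of $(\tau,\be)$. The planner knows $Z(t)$ at time $\ul t$.

\begin{lemma}\label{lem-steer}
Suppose that $\lambda_{N,h}\to\lambda<\infty$. For a bounded Borel function $\psi$ and $\tau<\tau'\le T$,
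\[
\E\Big|\int_\tau^{\tau'}\psi(Z(t))\dd\bB_t-(\bB_{\tau'}-\bB_\tau)\int\psi\dd\gamma-\lambda(\tau'-\tau)\,\be\int z\psi(z)\gamma(\mathrm dz)\Big|_N^2\to0 .
\]
\end{lemma}

\begin{proof}
We may assume that $\int\psi\dd\gamma=0$. Put $\phi=\psi(Z)1_{[\tau,\tau')}$. Let $w'$ be a copy of $w$, independent of $\mathbf W$, and set $w=w'=0$ before $\tau$. Define $\mathbf W'=\mathbf W+N^{-1/2}\be(w'-w)$. Its bracket is $t\,{\rm Id}$, and its bracket with $w$ vanishes. So $\mathbf W'$ is an $N$-dimensional Brownian motion independent of $w$. With $\bB'$ and $\beta'$ built from $\mathbf W'$ and $w'$, we have
\[
\int\phi\dd\bB=\int\phi\dd\bB'-N^{-1/2}\be\int\phi\dd\beta'+N^{-1/2}\be\int\phi\dd\beta .
\]
Condition on $w$ and use \eqref{iso}, noting that $\beta'$ has the law of an orthogonal projection of $B$. The mean square norm of each of the first two terms is at most
\[
H(2H-1)\iint\E[\phi(t)\phi(r)]\,|t-r|^{2H-2}\dd t\dd r .
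\]
This tends to $0$ by Lemma \ref{lem-pred}(ii) and dominated convergence. By parts (iii) and (i) of that lemma, $N^{-1/2}\int\phi\dd\beta-\lambda\int\phi Z\dd t\to0$ in $L^2$. Part (ii), applied to $z\psi(z)$, completes the proof.
\end{proof}

\begin{proposition}\label{prop-up}
If $\lambda_{N,h}\to\lambda<\infty$, then $\limsup V^{N,h}\le V_\lambda$.
\end{proposition}

\begin{proof}
Take a simple control $(u,e)$, with state $Y$. It remains simple when its grid is refined, so $\delta=T/m$ may be taken as small as we wish. We write $\Delta_jB=B_{\tau_j}-B_{\tau_{j-1}}$. By the H\"older bound in Lemma \ref{lem-stab},
\begin{equation}\label{euler}
Y_{\tau_k}=x+\sum_{j\le k}\sum_{l}\Big[\frac\delta M\bb(Y_{\tau_{j-1}},v_{j,l})+\Sigma(Y_{\tau_{j-1}},v_{j,l})\Big(\frac{\Delta_jB}M+\lambda\delta z_le_j\Big)\Big]+r_k,
\end{equation}
with $\|r_k\|\le C\delta^{1/2}$. Likewise, $J_\lambda(u,e)$ is within $C\delta^{1/2}$ of $\frac\delta M\sum_{j,l}F(Y_{\tau_{j-1}},v_{j,l})+G(Y_T)$.

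These variables are functionals of $W$. Evaluating them at $W^1,\dots,W^N$ gives vectors $\bY_{\tau_j},\mathbf v_{j,l},\be_j,\mathbf r_k$ of independent copies. We write $o_\PP(1)$ for terms whose norm tends to $0$ in probability, for fixed $\delta$. Empirical laws of independent copies converge in $\W_2$. Hence the values of $\Sigma,F,G$ at these vectors converge in probability to their values at the original variables. Also, $\bb(\bY_{\tau_{j-1}},\mathbf v_{j,l})$ differs by $o_\PP(1)$ from the vector of copies of $\bb(Y_{\tau_{j-1}},v_{j,l})$, and $|\be_j|_N=1+o_\PP(1)$.

Let $Z_j$ be the signal of $(\tau_{j-1},\be_j/|\be_j|_N)$, where we use $(1,\dots,1)$ if $\be_j=0$. Define $\bu\in\U^{N,h}$ by
\[
\bu_t=\mathbf v_{j,l}\qquad\text{if }\ \ul t\in I_j\ \text{ and }\ Z_j(t)\in Q_l .
\]
Let $\chi_{j,l}(t)$ be the indicator of this condition. The conditions $\ul t\in I_j$ and $t\in I_j$ differ on at most two cells, which are negligible by \eqref{path}. So Lemmas \ref{lem-pred}(ii) and \ref{lem-steer} give
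\begin{equation}\label{chi}
\int_0^T\chi_{j,l}\dd t=\frac\delta M+o_\PP(1),\qquad\int_0^T\chi_{j,l}\dd\bB=\frac{\Delta_j\bB}M+\lambda\delta z_l\be_j+o_\PP(1).
\end{equation}

Consider the path which equals $\bY_{\tau_{j-1}}$ when $\ul t\in I_j$ and $t<T$, and equals $\bY_T$ at time $T$. By \eqref{euler} and \eqref{chi}, its defect in \eqref{Nvec} at the time $(h\lceil\tau_k/h\rceil)\wedge T$ is $\mathbf r_k+o_\PP(1)$. Between two consecutive such times the defect changes by at most $C\Xi\delta^{1/2}+o_\PP(1)$, by \eqref{path}. Lemma \ref{lem-N} now yields
\[
|\C^h(\bu)-J_\lambda(u,e)|\le Ce^{C\Xi^2}\delta^{1/2}+o_\PP(1).
\]
We use this on $\{\Xi\le A\}$. On the complement we use $|\C^h(\bu)|\le C\Xi$ and \eqref{Xi}. This gives
\[
\limsup V^{N,h}\le J_\lambda(u,e)+Ce^{CA^2}\delta^{1/2}+C/A .
\]
Let $\delta\to0$ and then $A\to\infty$, and apply Lemma \ref{lem-simple}.
\end{proof}

For the converse inequality, we fix one outcome of the $N$-agent system and turn it into a control on $\Omega$ by following a randomly chosen agent. Such a lift was used in \cite{CDJM} for systems without individual noise. Here the noise of the chosen agent must also resemble $B$, and the choice must not anticipate. We achieve this by choosing the agent gradually.

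\begin{lemma}\label{lem-embed}
Fix $\delta=T/m$, an integer $n$ and a finite set $\mathcal D\subset[0,T]$. For $1\le j\le m$, let $\mathbf y_j\in(\R^n)^N$ be $\F^N_{\tau_j}$-measurable, with $|\mathbf y_j|_N$ bounded by a constant independent of $N$. Then there are random variables $\ep_N\ge0$ on $\Omega^N$, with $\E\ep_N\to0$, which have the following property.

For almost every $\omega\in\Omega^N$ there are uniformly distributed maps $\iota_1,\dots,\iota_m:\Omega\to[N]$ such that $\iota_j$ is $\F_{\tau_j}$-measurable and, with $\iota=\iota_m$,
\[
\max_j\|y_j^{\iota_j}(\omega)-y_j^\iota(\omega)\|+\max_{t\in\mathcal D}\|B_t-B^\iota_t(\omega)\|\le\ep_N(\omega).
\]
The norms are those of $L^2(\Omega)$, with $\omega$ fixed.
\end{lemma}

\begin{proof}
Put $\xi_j=(\int_{I_j}K(t,r)\dd W_r)_{t\in\mathcal D}$, so that $(B_t)_{t\in\mathcal D}=\sum_j\xi_j$. Define $\xi_j^i$ in the same way from $W^i$. Fix $\ep>0$. Let $\mathcal A_0=\{[N]\}$. Let $\mathcal A_j$ be the partition of $[N]$ according to the cube of the lattice of side $\ep$ which contains $(y^i_k,\xi^i_k)_{k\le j}$. These partitions are nested, and $\mathcal A_j$ is $\F^N_{\tau_j}$-measurable.

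Only finitely many cubes meet a ball of radius $A$. By Chebyshev's inequality, the expected number of points outside the ball is $O(N/A^2)$. Hence $\E[\#\mathcal A_j]=o(N)$. Put
\[
D_j^2=\sum_{\pi\in\mathcal A_{j-1}}\frac{\#\pi}N\,\W_2^2\Big(\frac1{\#\pi}\sum_{i\in\pi}\delta_{\xi^i_j},\PP_{\xi_j}\Big).
\]
Let $a_k$ be the expected squared $\W_2$ distance between $\PP_{\xi_j}$ and the empirical law of $k$ independent samples. Then $a_k\to0$. The variables $\xi^i_j$ are independent of each other and of $\F^N_{\tau_{j-1}}$, so for every $k_0$,
\[
\E D_j^2=\E\sum_{\pi\in\mathcal A_{j-1}}\frac{\#\pi}Na_{\#\pi}\le\sup_{k>k_0}a_k+\frac{k_0\,\E[\#\mathcal A_{j-1}]}N\sup_ka_k .
\]
Thus $\E D_j^2\to0$.

Now fix $\omega$. The first Wiener chaos over $I_j$ has infinite dimension. So there is a uniform variable $\vartheta_j$, independent of $\xi_j$, which is a function of the increments of $W$ over $I_j$. For each $\pi\in\mathcal A_{j-1}$, an optimal coupling gives a function $\iota_{j,\pi}$ of $(\xi_j,\vartheta_j)$ which is uniform on $\pi$, and for which $\|\xi_j-\xi_j^{\iota_{j,\pi}}(\omega)\|$ is the distance appearing in $D_j$. Put $\iota_1=\iota_{1,[N]}$, and recursively $\iota_j=\iota_{j,\pi}$ on $\{\iota_{j-1}\in\pi\}$.

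The pair $(\xi_j,\vartheta_j)$ is independent of $\F_{\tau_{j-1}}$. By induction, $\iota_j$ is uniform on $[N]$ and $\|\xi_j-\xi_j^{\iota_j}(\omega)\|=D_j(\omega)$. Since the partitions are nested, $\iota$ and $\iota_j$ lie in the same class of $\mathcal A_j$. So $(y_j^\iota,\xi_j^\iota)$ and $(y_j^{\iota_j},\xi_j^{\iota_j})$ lie in the same cube. The required bound therefore holds with $C'\ep+\sum_jD_j$, where $C'$ depends only on $m$, $n$ and $\mathcal D$. It remains to let $\ep$ tend to $0$ slowly enough with $N$.
\end{proof}

\begin{proposition}\label{prop-low}
If $\lambda_{N,h}\to\lambda<\infty$, then $\liminf\E\,\C^h(\bu)\ge V_\lambda$ for every sequence of controls $\bu\in\overline\U^{N,h}$.
\end{proposition}

\begin{proof}
Let $s_t=\Sigma(\bX_{\ul t},\bu_t)$, which is an adapted step process. Fix $\delta=T/m$, an integer $M$, and $\eta>0$ such that $\delta/\eta$ is an integer. We may assume $h\le\delta$.

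For a probability $\nu$ on $[-S,S]$ with quantile function $q_\nu$, put
\[
L(\nu)=\int_0^1q_\nu(p)\Phi^{-1}(p)\dd p .
\]
This is the largest covariance between a variable of law $\nu$ and one of law $\gamma$. We have $0\le L\le S$ and $|L(\nu)-L(\nu')|\le\W_2(\nu,\nu')$. If $a_1\le\dots\le a_M$, then $L(\frac1M\sum_l\delta_{a_l})=\sum_la_lz_l$.

\textbf{Step 1. The largest drift that the volatility can produce.} Let $\zeta^i$ and $Z^i$ be given by \eqref{pred} with $\tau=0$ and $w=W^i$. For a deterministic step function $\phi$ with $|\phi|\le S$, put
\[
\mathbf A_j(\phi)=\int_{I_j}\phi\,\boldsymbol\zeta\dd t-\int_{I_j}\Pi_\eta\phi\dd\bB,\qquad p_j(\phi)=\lambda\delta L(\nu_{I_j}(\phi)).
\]
By Lemma \ref{lem-pred}(iii) and \eqref{kappa}, $\|A^1_j(\phi)\|\le C(h^{H-1/2}+\kappa(\eta))$. The rearrangement inequality gives
\[
\frac1\delta\int_{I_j}\phi Z^1\dd t\le L(\nu_{I_j}(\phi))+S\,\W_1(\nu_{I_j}(Z^1),\gamma).
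\]
Consequently, $N^{-1/2}A_j^1(\phi)-p_j(\phi)$ is at most
\[
S\int_{I_j}|N^{-1/2}\zeta^1-\lambda Z^1|\dd t+\lambda\delta S\,\W_1(\nu_{I_j}(Z^1),\gamma)+\frac S{\sqrt N}\sum_{k=1}^{T/\eta}|B^1_{k\eta}-B^1_{(k-1)\eta}| .
\]
This bound does not depend on $\phi$, and its expectation tends to $0$ by Lemma \ref{lem-pred}. So Lemma \ref{lem-chevet} yields
\begin{equation}\label{width}
\E\sup_\phi\big(|\mathbf A_j(\phi)|_N-p_j(\phi)\big)\le C\kappa(\eta)+o(1).
\end{equation}
The supremum is nonnegative, as $\phi=0$ shows. It therefore dominates $(|\mathbf A_j(s)|_N-p_j(s))^+$ pathwise. Put
\[
L_j=L(\nu_{I_j}(s)),\qquad\be_j=\frac{\mathbf A_j(s)}{\max\{|\mathbf A_j(s)|_N,\lambda\delta L_j\}}.
\]
Then $\be_j$ is $\F^N_{\tau_j}$-measurable, $|\be_j|_N\le1$, and $|\mathbf A_j(s)-\lambda\delta L_j\be_j|_N=(|\mathbf A_j(s)|_N-p_j(s))^+$. We apply Lemma \ref{lem-pred}(iii) to the adapted process $s$, one coordinate at a time. Together with \eqref{width}, it shows that
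\begin{equation}\label{E1}
\mathcal E_1:=\sum_{j=1}^m\Big|\int_{I_j}(s-\Pi_\eta s)\dd\bB-\lambda\delta L_j\be_j\Big|_N\quad\text{satisfies}\quad\E\mathcal E_1\le Cm\kappa(\eta)+o(1).
\end{equation}

\textbf{Step 2. Reduction to finitely many decisions.} The process $\Psi_t=(\bb(\bX_t,\bu_t),F(\bX_t,\bu_t))$ takes values in the Hilbert space $(\R^N,|\cdot|_N)\times\R$, and its norm is at most $C\Xi$. For times $\theta_{j,1},\dots,\theta_{j,M}\in I_j$, put
\[
\mathcal E_2=\sum_{j=1}^m\bigg[\Big|\frac1M\sum_l\Psi_{\theta_{j,l}}-\frac1\delta\int_{I_j}\Psi_t\dd t\Big|+\W_2\Big(\frac1M\sum_l\delta_{s_{\theta_{j,l}}},\nu_{I_j}(s)\Big)\bigg].
\]
Draw these times independently and uniformly. By independence, the first term in the bracket has mean at most $C\Xi M^{-1/2}$. On $[-S,S]$ we have $\W_2^2\le2S\W_1$, and the mean $\W_1$ error of an empirical law is at most $SM^{-1/2}$. By Fubini's theorem we can thus fix deterministic times for which
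\begin{equation}\label{E2}
\E\mathcal E_2\le CmM^{-1/4}.
\end{equation}

\textbf{Step 3. An extended control for each outcome.} Apply Lemma \ref{lem-embed} with
\[
\mathbf y_j=(\be_j,\bu_{\theta_{j,1}},\dots,\bu_{\theta_{j,M}}),\qquad\mathcal D=\{0,\eta,2\eta,\dots,T\}.
\]
Fix $\omega\in\Omega^N$, so that all $N$-agent quantities become deterministic. For each $j$, relabel the times so that $s_{\theta_{j,l}}$ is nondecreasing in $l$. On $\Omega$ define
\[
\tilde u_t(z)=u^{\iota_j}_{\theta_{j,l}},\qquad\tilde e_t=e_j^{\iota_j},\qquad t\in I_{j+1},\ z\in Q_l,\ 1\le j<m .
\]
On $I_1$, take $\tilde u$ constant and $\tilde e=0$. Thanks to the delay of one interval, $(\tilde u,\tilde e)$ is adapted. Also $\|\tilde e_t\|=|\be_j|_N\le1$ on $I_{j+1}$. So this is an extended control.

Put $Y_t=X^\iota_t$. Since $\iota$ is uniform, the map $\mathbf y\mapsto y^\iota$ preserves laws and norms. In particular, it leaves $\Sigma,F,G$ unchanged and commutes with $\bb$. Let $t\in I_{j+1}$, $z\in Q_l$ and $\theta=\theta_{j,l}$. By Lemmas \ref{lem-N} and \ref{lem-embed}, the pair $(Y_t,\tilde u_t(z))$ is within $C\Xi\delta^{1/2}+\ep_N$ of both $(X^\iota_\theta,u^\iota_\theta)$ and $(X^\iota_{\ul\theta},u^\iota_\theta)$ in $L^2(\Omega)$. With $\mathcal E=\Xi\delta^{1/2}+\ep_N+\mathcal E_2$, it follows that for $t\in I_{j+1}$,
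\begin{equation}\label{coeff}
\begin{gathered}
\Big\|\int\bb(Y_t,\tilde u_t(z))\gamma(\mathrm dz)-\frac1\delta\int_{I_j}\bb(\bX_r,\bu_r)^\iota\dd r\Big\|\le C\mathcal E,\\
\Big|\int F(Y_t,\tilde u_t(z))\gamma(\mathrm dz)-\frac1\delta\int_{I_j}F(\bX_r,\bu_r)\dd r\Big|\le C\mathcal E,\\
\Big|\int\Sigma(Y_t,\tilde u_t(z))\gamma(\mathrm dz)-\Pi^-_\delta s(t)\Big|+\Big\|\tilde e_t\int z\,\Sigma(Y_t,\tilde u_t(z))\gamma(\mathrm dz)-L_je_j^\iota\Big\|\le C\mathcal E .
\end{gathered}
\end{equation}
The ordering of the times is used in the last term.

\textbf{Step 4. The defect of $Y$.} For $0\le k<m$ and an operator $\Pi$ on $L^2[0,T]$, set
\[
\Theta_k(\Pi)=x+\int_0^{\tau_k}\bb(\bX_r,\bu_r)^\iota\dd r+\J\Pi(s1_{[0,\tau_k)})+\lambda\delta\sum_{j\le k}L_je_j^\iota .
\]
Let $\T$ be the map \eqref{T} for the control $(\tilde u,\tilde e)$. The interval $I_1$ contributes at most $C\Xi\delta^{1/2}$ to $\T(Y)$, so \eqref{coeff} gives
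\[
\|\T_{\tau_{k+1}}(Y)-\Theta_k(\Pi^-_\delta)\|\le C\mathcal E .
\]
The integral of $\Pi_\eta s$ involves the noise only at the times in $\mathcal D$. Hence \eqref{Nvec}, \eqref{E1} and Lemma \ref{lem-embed} give
\[
\|Y_{\tau_k}-\Theta_k(\Pi_\eta)\|\le\mathcal E_1+C\ep_N/\eta .
\]
By \eqref{kappa}, $\|\Theta_k(\Pi_\eta)-\Theta_k(\Pi_\delta^-)\|\le C(\kappa(\eta)+\kappa(\delta))$. Both $Y$ and $\T(Y)$ vary by at most $C\Xi\delta^{1/2}$ on $[\tau_k,\tau_{k+1}]$. So the defect of $Y$ is at most $C\mathcal E'$ on all of $[0,T]$, where
\[
\mathcal E'=\mathcal E+\mathcal E_1+\ep_N/\eta+\kappa(\eta)+\kappa(\delta).
\]

We now use \eqref{stab}, the second line of \eqref{coeff} and the identity $G(Y_T)=G(\bX_T)$. The running costs on the first and last intervals are at most $C\Xi\delta$ in absolute value. We obtain
\[
V_\lambda\le J_\lambda(\tilde u,\tilde e)\le\C^h(\bu)(\omega)+C\mathcal E'(\omega).
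\]
The outer terms are measurable in $\omega$, so we may take expectations. By \eqref{Xi}, \eqref{E1} and \eqref{E2},
\[
V_\lambda\le\liminf\E\,\C^h(\bu)+C\big(\delta^{1/2}+\kappa(\delta)+m\kappa(\eta)+mM^{-1/4}\big).
\]
Let $\eta\to0$ and $M\to\infty$, and then let $\delta\to0$.
\end{proof}

Propositions \ref{prop-up} and \ref{prop-low}, together with Lemma \ref{lem-simple}, prove our main result.

\begin{theorem}\label{main}
Suppose that (H1) holds. Let $N\to\infty$ and $h\to0$ in such a way that $\lambda_{N,h}\to\lambda\in[0,\infty)$. Then
\[
V^{N,h}\to V_\lambda .
\]
In particular, $V^{N,h}\to V$ if $Nh^{2-2H}\to\infty$.
\end{theorem}

When $\lambda_{N,h}$ is unbounded, the estimate \eqref{Xi} is no longer uniform. We then compare the system with one that has a coarser step.

\begin{lemma}\label{lem-freeze}
Let $h'$ be an integer multiple of $h$, with $h'\to0$ and $\lambda_{N,h'}$ bounded. Then $\E|\C^h(\bu)-\C^{h'}(\bu)|\to0$, uniformly in $\bu\in\overline\U^{N,h'}$.
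\end{lemma}

\begin{proof}
Note that $\overline\U^{N,h'}\subset\overline\U^{N,h}$. In this proof $\Xi=\Xi_{h'}$. Let $\bX$ be the state for the step $h$, and let $s_t=\Sigma(\bX_{\ul t},\bu_t)$. Let $s'_t$ be the value of $s$ at the left end of the $h'$-cell containing $t$. The defect of $\bX$ in the equation with step $h'$ is $\bR_t=\int_0^t(s-s')\dd\bB$.

Let $D$ be the least constant such that $|\bX_t-\bX_r|_N\le D|t-r|^\alpha$ whenever $r,t\le T$ are multiples of $h$ in the same $h'$-cell. It is finite, since there are finitely many such pairs. Choose $\theta<1$ with $\alpha(1+\theta)>1$. The function $\Sigma(\cdot,\bu_t)$ is bounded and Lipschitz, and it does not change within an $h'$-cell. So $|s_t-s_r|\le CD^\theta|t-r|^{\alpha\theta}$ for these pairs. Young's inequality for Riemann sums \cite{Yo} gives
\begin{equation}\label{young}
\Big|\int_r^t(s_v-s_r)\dd\bB_v\Big|_N\le C\Xi D^\theta|t-r|^{\alpha(1+\theta)},
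\end{equation}
whenever $r$ is a multiple of $h$ and $t\in[r,T]$ lies in the closure of its $h'$-cell. Summing over the cells, we get
\[
\sup_t|\bR_t|_N\le C\Xi D^\theta(h')^{\alpha(1+\theta)-1}.
\]
By \eqref{path} for the step $h'$ and Gronwall's inequality, $\sup_t|\bX_t|_N\le C\Xi(1+D^\theta)$. We insert this bound and \eqref{young} in the equation for $\bX_t-\bX_r$, and find $D\le C\Xi(1+D^\theta)$. Hence $D\le C\Xi^{1/(1-\theta)}$, and
\[
\sup_t|\bR_t|_N\le C\Xi^{1/(1-\theta)}(h')^{\alpha(1+\theta)-1},\qquad|\C^h(\bu)|\le C\Xi^{1/(1-\theta)}.
\]
By Lemma \ref{lem-N} for the step $h'$, the difference of the costs tends to $0$ in probability. By \eqref{Xi} it is bounded in $L^2$. All these bounds are independent of $\bu$.
\end{proof}

\begin{theorem}\label{main2}
Suppose that (H1) holds, and let $N\to\infty$ and $h\to0$.
\begin{itemize}
\item[(i)] If $\sigma(\mu)$ depends only on the first marginal of $\mu$, then $V^{N,h}\to V$.
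\item[(ii)] If (H2) holds and $Nh^{2-2H}\to0$, then $V^{N,h}\to V_\infty$.
\item[(iii)] If (H2) and (H3) hold, then $V^{N,h}\to V$ if and only if $Nh^{2-2H}\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $h'$ be the least multiple of $h$ with $h'\ge N^{-1/2}$. Then $h'\to0$ and $\lambda_{N,h'}\le\rho N^{-H/2}\to0$. Since $\Sigma$ does not depend on the control,
\[
\U^{N,h'}\subset\U^{N,h}\subset\overline\U^{N,h'}.
\]
By Lemma \ref{lem-freeze}, $V^{N,h}=\inf_{\bu\in\U^{N,h}}\E\,\C^{h'}(\bu)+o(1)$. Propositions \ref{prop-up} and \ref{prop-low}, for the step $h'$, show that this tends to $V_0=V$.

(ii) Fix $\lambda\in(0,\infty)$ and define $h^*$ by $\lambda_{N,h^*}=\lambda$. Then $h^*\to0$ and $h/h^*\to0$. So $h'=h\lceil h^*/h\rceil$ satisfies $\lambda_{N,h'}\to\lambda$. Since $\U^{N,h'}\subset\U^{N,h}$, Lemma \ref{lem-freeze} and Theorem \ref{main} give
\[
V_\infty\le\liminf V^{N,h}\le\limsup V^{N,h}\le V_\lambda .
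\]
Let $\lambda\to\infty$ and use Proposition \ref{prop-gap}.

(iii) Sufficiency is part of Theorem \ref{main}. If $Nh^{2-2H}$ does not tend to infinity, then $\lambda_{N,h}\to\lambda\in(0,\infty]$ along a subsequence. Along it, $V^{N,h}\to V_\lambda$ by Theorem \ref{main} or by (ii). By Proposition \ref{prop-gap}, $V_\lambda<V$.
\end{proof}

\begin{remark}
Let $U=[0,1]$ and $\sigma(\PP_{(X,u)})=1+\E u$, and suppose that $b$ and $f$ involve neither the control nor its law. Among the functions $\psi:\R\to[0,1]$ with $\int\psi\dd\gamma=p$, the indicator of a half-line maximises $|\int z\psi(z)\gamma(\mathrm dz)|$. So the limit problem consists in choosing a deterministic volatility $1+p_t\in[1,2]$ and an adapted additional drift $a$ with
\[
\|a_t\|\le\lambda\,\Phi'(\Phi^{-1}(p_t)).
\]
The Gaussian isoperimetric function thus takes the place of the constant $\sqrt{2/\pi}=2\Phi'(0)$ of \cite{FJLN}. Its infinite slope at $0$ and $1$ is the effect used in Step 3 of the proof of Proposition \ref{prop-gap}.
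\end{remark}

\begin{remark}
Keep this $U$ and this $\sigma$, and let $x=0$ and $b=0$. For the running cost $cu$, with $c\ge0$, and the terminal cost $-X_T$, we have
\[
J_\lambda(u,e)=\int_0^T\!\!\int(c-\lambda z\,\E e_t)\,\E[u_t(z)]\,\gamma(\mathrm dz)\dd t .
\]
Hence $V=0$, while $V_\lambda=-T\int(\lambda z-c)^+\gamma(\mathrm dz)$.

For zero running cost and the terminal cost $|X_T|$, the positivity of the kernel in \eqref{iso} gives $V=\sqrt{2/\pi}\,T^H$, while $V_\infty=0$. Here the control can only raise the common volatility, and it is useless in the mean-field problem. Yet when $Nh^{2-2H}\to0$, the planner can use it to make $N^{-1}\sum_i\E|X^i_T|$ tend to zero.
\end{remark}

\end{document}
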